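\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[2]{\left\|#1\right\|_{#2}}

\title{Two-Sample Testing for Inhomogeneous Random Graphs\\ with One Statistic for All $L_r$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of networks needed to tell two populations apart depends on the norm in which their edge probabilities are separated. For inhomogeneous Erd\H{o}s--R\'enyi graphs on $n$ vertices at $L_r$ distance $\epsilon$, \citet{dan2026}, completing work of \citet{chatterjee2023}, showed that this number has order $n^{\max\{4/r-1,\,2/r\}}/\epsilon^2$ for each fixed $r\geq1$. That proof analyzes a statistic of every integer order, joins two of them by interpolation, and treats two lower-bound constructions separately. We give a shorter, self-contained proof of the whole theorem. Our statistic is built from products of independent positive factors, so a bound on the variance of one factor controls the variance of the statistic in terms of its mean. Chebyshev's inequality then gives the upper bound for every $r$. The same polynomial appears in the likelihood ratio of a block construction, and one second-moment identity gives both lower bounds. The constants are explicit, and the resulting test needs to know neither $r$ nor $\epsilon$.
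\end{abstract}

\section{Introduction}
A study that records one network per subject, in two groups of subjects, naturally leads to a two-sample problem. In the inhomogeneous Erd\H{o}s--R\'enyi (IER) model, each group is described by a matrix of edge probabilities, and the task is to decide whether the two matrices are equal or at least $\epsilon$ apart in the entrywise $L_r$ norm. Such a distance can come from tiny changes on all edges, from a large change on one edge, or from anything in between, and an optimal test has to notice all of these.

\citet{chatterjee2023} determined the required number of graphs for $1\leq r<2$ and for integer $r\geq2$. They also proved a lower bound of order $n^{2/r}/\epsilon^2$ for the remaining $r$ and conjectured that it is tight. \citet{dan2026} confirmed the conjecture, and his is the only proof of the full result that we know. It cuts the sample into $s$ parts to form a statistic of integer order $s$, with different definitions for even and odd $s$. The variance is expanded into $s$ power sums, each of which is compared with the $L_s$ norm. Interpolation then supplies thresholds at which the tests of orders $2$ and $\lceil r\rceil$ together cover all alternatives. The lower bound takes two further calculations, one of them for the hypergeometric overlap of two random supports. How much of this does the theorem need?

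This note shows that one polynomial can replace these steps. For each edge we multiply the numbers $1+\theta D_t$, where $D_t$ is the difference of the edge indicators in the $t$-th pair of graphs, and we average the results for $\theta$ and $-\theta$. The mean of this quantity contains the even powers of the true difference with positive coefficients, so it responds to non-integral powers as readily as to integral ones. Its standard deviation is a small multiple of its mean, whatever the edge probabilities are. The variance bound therefore involves no norm at all. Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{dan2026} & This note\\
\midrule
Statistic & one per order; split sample; two parities & one; no splitting\\
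Variance & power sums and norm comparisons & variance of a single factor\\
Non-integral $r>2$ & union of tests with interpolated thresholds & no separate case\\
Threshold & depends on $r$, $\epsilon$ and $n$ & $n/4$\\
Lower bound & dense and hypergeometric calculations & one product formula\\
\bottomrule
\end{tabular}
\end{table}

The rates are those of the two papers above, and both the polynomial and the block construction have been used for other purposes. What we add is the short argument that they permit here. We state the theorem in Section~\ref{sec:model}, prove the two lemmas behind it in Section~\ref{sec:construction}, and give the origins of the ingredients in Section~\ref{sec:related}. Appendix~\ref{app:proof} completes the proof.

\section{Setting and main result}\label{sec:model}
Let $n\geq2$, and let $e$ range over the $M=n(n-1)/2$ unordered pairs of vertices. Let $P=(p_e)$ and $Q=(q_e)$ be symmetric $n\times n$ matrices with entries in $[0,1]$ and zeros on the diagonal. The data are $m$ graphs from each group, that is, mutually independent indicators
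\[
 G_{t,e}\sim\operatorname{Bernoulli}(p_e),\qquad H_{t,e}\sim\operatorname{Bernoulli}(q_e),\qquad t=1,\ldots,m.
\]
Put $h_e=p_e-q_e$, so that the entrywise norm is given by $\norm{P-Q}{r}^r=2\sum_e|h_e|^r$. The hypotheses are $H_0:P=Q$ and $H_1:\norm{P-Q}{r}\geq\epsilon$. For a test $\phi$, with $\phi=1$ meaning rejection, define
\[
 R(\phi)=\sup_{P=Q}\Prob_{P,Q}(\phi=1)+\sup_{\norm{P-Q}{r}\geq\epsilon}\Prob_{P,Q}(\phi=0),
 \qquad R^*=R^*_{n,m,r,\epsilon}=\inf_\phi R(\phi).
\]
The sample complexity at error $\beta\in(0,1)$ is $m^*_\beta(n,r,\epsilon)=\min\{m\geq1:R^*\leq\beta\}$. Throughout,
\[
 \lambda(r)=\max\{4/r-1,\,2/r\},\qquad A_r=\frac{n^{\lambda(r)}}{\epsilon^2},\qquad d=2\lceil r/2\rceil .
\]
Thus $d$ is the least even integer that is at least $r$. The maximum defining $\lambda(r)$ is attained by its first term when $r\leq2$ and by its second when $r\geq2$.

\begin{theorem}\label{thm:main}
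Let $1\leq r<\infty$ be fixed, and let $\epsilon=\epsilon_n>0$ vary with $n$ in any way such that $A_r\to\infty$. For large $n$ the alternative class is nonempty, and
\begin{align}
 m/A_r\to\infty&\quad\Longrightarrow\quad R^*_{n,m,r,\epsilon_n}\to0,\label{eq:upper}\\
 m/A_r\to0&\quad\Longrightarrow\quad R^*_{n,m,r,\epsilon_n}\to1.\label{eq:lower}
\end{align}
Furthermore, as soon as $A_r\geq108$, every $\beta\in(0,1)$ satisfies
\begin{equation}\label{eq:constants}
 \frac{1-\beta}{108}\,A_r\leq m^*_\beta(n,r,\epsilon_n)\leq\frac{81d^2}{\beta}\,A_r .
\end{equation}
The upper bound is achieved by a test that depends only on $n$, $m$ and $\beta$.
\end{theorem}

This is Theorem~1 of \citet{dan2026}, with the explicit constants and the last sentence added. That sentence says that the norm need not be chosen in advance, because one test has the optimal rate for all $r$ together. The proof uses no result from the earlier papers.

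\section{The test and why it works}\label{sec:construction}
\subsection{The product statistic}
Both halves of the proof use the polynomial
\begin{equation}\label{eq:F}
 F(z_1,\ldots,z_m)=\frac12\prod_{t=1}^m(1+z_t)+\frac12\prod_{t=1}^m(1-z_t)-1
 =\sum_{\substack{\emptyset\neq S\subseteq\{1,\ldots,m\}\\ |S|\text{ even}}}\ \prod_{t\in S}z_t
\end{equation}
and its diagonal
\begin{equation}\label{eq:f}
 f(x)=F(x,\ldots,x)=\sum_{j=2,4,\ldots}\binom mj x^j\geq0 .
\end{equation}
With $D_{t,e}=G_{t,e}-H_{t,e}$ and a parameter $\theta>0$, our statistic is
\[
 T=\sum_eW_e,\qquad W_e=F(\theta D_{1,e},\ldots,\theta D_{m,e}).
\]
By independence, $W_e$ has mean $\mu_e=f(\theta h_e)\geq0$. We write $\mu=\E T=\sum_e\mu_e$, which is zero under $H_0$. The main observation is that $\mu$ also controls the variance.

\begin{lemma}\label{lem:variance}
If $\theta\leq1/4$ and $\gamma=m\theta^2\leq1$, then $\Var T\leq2\gamma(n^2+2\mu^2)$ for all $P$ and $Q$.
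\end{lemma}
\begin{proof}
Fix $e$. A factor $Z=1\pm\theta D_{t,e}$ has mean at least $3/4$ and variance at most $\theta^2/2$, so $\E Z^2\leq(1+\theta^2)(\E Z)^2$. Both sides multiply over independent factors. Hence the products $\Pi_\pm=\prod_t(1\pm\theta D_{t,e})$ satisfy
\[
 \Var\Pi_\pm\leq\{(1+\theta^2)^m-1\}(\E\Pi_\pm)^2\leq2\gamma(\E\Pi_\pm)^2,
\]
where we used $\exp(\gamma)-1\leq2\gamma$ on $[0,1]$. The triangle inequality for standard deviations gives
\[
 \sqrt{\Var W_e}\leq\sqrt{2\gamma}\;\frac{\E\Pi_++\E\Pi_-}{2}=\sqrt{2\gamma}\,(1+\mu_e).
\]
Finally, the edges are independent and $\sum_e(1+\mu_e)^2\leq2M+2\sum_e\mu_e^2\leq n^2+2\mu^2$.
\end{proof}

\subsection{One threshold for every norm}
When $\gamma$ is small, Lemma~\ref{lem:variance} lets $T$ distinguish $\mu=0$ from $\mu\geq n/2$. The norm is needed only to check that every alternative has a mean this large.

\begin{lemma}\label{lem:mean}
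If $m\geq d$, $m\theta\geq d\sqrt{A_r}$ and $\norm{P-Q}{r}\geq\epsilon$, then $\mu\geq n/2$.
\end{lemma}
\begin{proof}
Put $s=\max\{r,2\}\in[2,d]$ and $x_e=\sqrt{A_r}\,|h_e|$. For $j\in\{2,d\}$, keeping one term of \eqref{eq:f} and using $\binom mj\geq(m/j)^j$ gives $\mu_e\geq(m\theta|h_e|/j)^j\geq x_e^j$. Thus $\mu_e\geq\max\{x_e^2,x_e^d\}\geq x_e^s$, and
\[
 2\mu\geq\big(\sqrt{A_r}\,\norm{P-Q}{s}\big)^s .
\]
If $r\geq2$, the right side is at least $(\sqrt{A_r}\,\epsilon)^r=n$. If $r<2$, the power-mean inequality on the $n^2$ matrix entries gives $\norm{P-Q}{2}\geq n^{1-2/r}\epsilon$, so the right side is at least $A_rn^{2-4/r}\epsilon^2=n$.
\end{proof}

We place the threshold midway between $0$ and $n/2$.
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{The product test $\phi_\beta$.} Given the graphs and a target error $\beta\in(0,1)$:
\begin{enumerate}
\item Compute $T$ with $\theta=\sqrt{\beta/(80m)}$.
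\item Reject $H_0$ when $T\geq n/4$.
\end{enumerate}
\end{minipage}}
\end{center}
The product form in \eqref{eq:F} evaluates $T$ in $O(mn^2)$ arithmetic operations. Chebyshev's inequality (Appendix~\ref{app:proof}) turns the two lemmas into the guarantee
\begin{equation}\label{eq:finite-upper}
 R(\phi_\beta)\leq\beta\qquad\text{whenever } A_r\geq1\text{ and } m\geq80d^2A_r/\beta .
\end{equation}

\subsection{Why fewer graphs cannot suffice}\label{sec:lower}
Let $\ell=\lfloor n/2\rfloor$, so that $\ell\geq n/3$ and $\ell^2\leq M$. Arrange $\ell^2$ of the edges in $k$ disjoint blocks of $b$ edges each, where
\[
 (k,b)=(\ell^2,1)\quad\text{if } r<2,\qquad (k,b)=(\ell,\ell)\quad\text{if } r\geq2.
\]
Start from the null in which all edge probabilities are $1/2$. Independently in each block, pick one edge and one sign uniformly at random, and move that edge's $p_e$ to $1/2\pm\delta$, where $\delta=\epsilon k^{-1/r}$. Provided that $\delta\leq1/2$, every outcome is an alternative, since $\norm{P-Q}{r}^r=2k\delta^r=2\epsilon^r$.

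The likelihood ratio of this mixture factors over the blocks, and each factor is one plus an average of values of $F$. Its second moment can therefore be read off from \eqref{eq:F}. Appendix~\ref{app:proof} does this and shows that
\begin{equation}\label{eq:finite-lower}
 \text{the alternative is nonempty and}\quad R^*\geq1-108\,m/A_r\qquad\text{whenever } 1\leq m\leq A_r/108 .
\end{equation}

\section{Related work and limitations}\label{sec:related}
The closest work is \citet{dan2026}, together with \citet{chatterjee2023}, whose statistics and constructions it uses. The idea that order $2$ and one order above $r$ jointly control the $L_r$ norm is taken from \citet{dan2026}. In our proof it is reduced to the scalar inequality $x^s\leq\max\{x^2,x^d\}$ in Lemma~\ref{lem:mean}, and it plays no part in the design of the test or in its variance. Our lower bound is the usual second-moment method. The background $1/2$ and the support sizes, of orders $n^2$ and $n$, follow \citet{chatterjee2023}, and the case $b=1$ is essentially their dense construction. Placing one spike in each block is the independent-blocks prior of sparse estimation \citep{johnstone2019}. Minimax two-sample testing for IER graphs in the Frobenius and operator norms goes back to \citet{ghoshdastidar2020}.

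The polynomial $F$ has several precedents. Its Gaussian counterpart $\exp(-z^2/2)\cosh(zx)-1$, the centered likelihood ratio of a symmetric two-point prior, is a standard building block of minimax tests \citep{ingster2003}. The products $\Pi_\pm$ are wealth processes in testing by betting \citep{waudbysmith2024}, and \citet{bharti2026} study, among other rules, averages of wealth processes over many data streams. By \eqref{eq:F}, $T$ is also a weighted sum of even-order U-statistics of the kind studied by \citet{he2021}, who combine different orders through their p-values.

In the Gaussian sequence model, \citet{kock2023} characterize the consistency of the $r$-norm test, for $r\geq2$, through the function $\max\{x^2,|x|^r\}$. They also construct one test that is consistent whenever some $r$-norm test is, so adaptation to the norm was already known in that model. \citet{chhor2022} obtain Gaussian $L_r$ rates for $r\geq2$ from centered sums of $r$-th absolute powers. That centering uses the null distribution, whereas $T$ has mean zero for every unknown $P=Q$.

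\paragraph{Limitations.}
Like the earlier proof, ours needs independence across edges and a known correspondence between vertices. We do not claim that the dependence of \eqref{eq:constants} on $r$ or $\beta$ is sharp. The constants were chosen to keep the argument short. We have run no simulations, and we make no claim about how $\phi_\beta$ compares with the union test at practical sample sizes.

\section{Conclusion}
The sample complexity of two-sample IER testing in every finite $L_r$ norm follows from the first two moments of one polynomial. Used as a statistic, it has a mean that dominates the relevant power of the difference and a variance that is controlled by that mean. Used as a likelihood ratio, it gives the dense and the sparse lower bound in one calculation. Neither use distinguishes integral from non-integral $r$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
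We prove \eqref{eq:finite-upper} and \eqref{eq:finite-lower}, for all $n\geq2$, $r\geq1$ and $\epsilon>0$, and then deduce the theorem.

\paragraph{Errors of the product test.}
Assume $A_r\geq1$ and $m\geq80d^2A_r/\beta$. The test $\phi_\beta$ has $\theta<1/4$ and $\gamma=m\theta^2=\beta/80$. Also $m\geq d$ and $m\theta=\sqrt{m\gamma}\geq d\sqrt{A_r}$, so both lemmas apply. Under any null, $\mu=0$, and Chebyshev's inequality gives
\[
 \Prob(T\geq n/4)\leq\frac{2\gamma n^2}{(n/4)^2}=32\gamma .
\]
Under any alternative, $n\leq2\mu$, and so
\[
 \Prob(T<n/4)\leq\Prob(|T-\mu|\geq\mu/2)\leq\frac{2\gamma(4\mu^2+2\mu^2)}{(\mu/2)^2}=48\gamma .
\]
The two bounds add up to $80\gamma=\beta$, which proves \eqref{eq:finite-upper}.

\paragraph{Block construction.}
Assume $1\leq m\leq A_r/108$, and take $k$, $b$ and $\delta$ from Section~\ref{sec:lower}. Both choices of $(k,b)$ satisfy $k^{-2/r}\sqrt{k/b}=\ell^{-\lambda(r)}$. Since $\ell\geq n/3$ and $0<\lambda(r)\leq3$,
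\[
 y:=4m\delta^2\sqrt{k/b}=4m\epsilon^2\ell^{-\lambda(r)}\leq108\,m/A_r\leq1 .
\]
As $k\geq b$, it follows that $4m\delta^2\leq1$. In particular $\delta\leq1/2$, so the construction is valid and the alternative is nonempty.

Let $\E_0$ denote expectation when all edge probabilities are $1/2$. Under this null, the variables $X_{t,e}=2G_{t,e}-1$ are independent uniform signs, and moving $p_e$ to $1/2\pm\delta$ multiplies the likelihood by $\prod_t(1\pm2\delta X_{t,e})$. Averaging over the sign and the edge in each block $B$, we find that the mixture has likelihood ratio
\[
 L=\prod_B\Big(1+\frac1b\sum_{e\in B}V_e\Big),\qquad V_e=F(2\delta X_{1,e},\ldots,2\delta X_{m,e}).
\]
The $V_e$ are independent under the null. Products of the signs over distinct sets $S$ are orthonormal, so \eqref{eq:F} gives $\E_0V_e=0$ and
\[
 \E_0V_e^2=f(4\delta^2)\leq\sum_{j=2,4,\ldots}\frac{(4m\delta^2)^j}{j!}\leq(4m\delta^2)^2 .
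\]
Consequently
\[
 \E_0L^2=\Big(1+\frac{f(4\delta^2)}{b}\Big)^k\leq\exp(y^2)\leq1+2y^2 .
\]
The largest type~II error of a test $\phi$ is at least its average over the mixture. Using $\E_0L=1$ and the Cauchy--Schwarz inequality, we get
\[
 R(\phi)\geq\E_0\phi+\E_0[L(1-\phi)]\geq1-\tfrac12\E_0|L-1|\geq1-\tfrac12\sqrt{\E_0L^2-1}\geq1-y,
\]
which proves \eqref{eq:finite-lower}.

\paragraph{Limits and fixed error.}
For large $n$ we have $A_r\geq108$, and then \eqref{eq:finite-lower} with $m=1$ shows that the alternative is nonempty. If $m/A_r\to\infty$, then for each $\beta\in(0,1)$ the bound \eqref{eq:finite-upper} eventually gives $R^*\leq\beta$, which is \eqref{eq:upper}. If $m/A_r\to0$, then \eqref{eq:finite-lower} gives \eqref{eq:lower}, because a constant test shows that $R^*\leq1$. Finally, \eqref{eq:finite-lower} gives $R^*>\beta$ for every positive integer $m<(1-\beta)A_r/108$, while \eqref{eq:finite-upper} gives $R(\phi_\beta)\leq\beta$ at $m=\lceil80d^2A_r/\beta\rceil\leq81d^2A_r/\beta$. This proves \eqref{eq:constants} and the last sentence of the theorem.\qed

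\end{document}
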